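\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\minimize}{minimize}

\title{The cost of revealing: a multiscale counterexample and a near-optimal direct search for discontinuous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how many evaluations a deterministic method needs to find a point whose objective value is within $\varepsilon$ of the infimum over the surrounding ball of radius $r$.
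This is the finite form of the guarantee that revealing and covering steps give to direct search methods.
The objective function $f:\R^n\to\R\cup\{+\infty\}$, with $n\ge2$, has a level set of radius at most $D$ and may have any number of $L$-Lipschitz branches satisfying a cone condition.
With $K=Lr/\varepsilon$ and $m=\log_2(D/r)$, a direct search with a graded revealing poll step needs $O(K^n+K^{n-1}m^{(n+1)/2})$ evaluations.
A multiscale counterexample shows that no deterministic method does better, up to a power of $\log(Km)$ in the second term, even when $f$ is Lipschitz-continuous.
For fixed $K$, the smallest radius that $N$ evaluations can guarantee is thus $D\exp(-N^{2/(n+1)+o(1)})$, and a linear rate is impossible.
Finally, the same algorithm ensures that the objective values converge to the value at the limit point of a lower semicontinuous function, although its polling radius vanishes.
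\end{abstract}

%=====================================================================
\section{Introduction}
%=====================================================================

Blackbox optimization deals with problems that are accessible only through function values (see, \textit{e.g.}, \cite{AuHa,CoScVi}).
The problem considered here is
\[
\minimize_{x\in\R^n}\ f(x),
\]
where $n\ge 2$ and $f:\R^n\to\R\cup\{+\infty\}$ may be discontinuous. The value $+\infty$ encodes constraints, hidden or not.

Vicente and Cust\'odio~\cite{ViCu} analyze directional direct search methods in this setting.
Their optimality conditions at a limit point $x_*$ of the incumbent solutions $x_k$ require that $f(x_k)\to f(x_*)$.
Audet, Bouchet and Bourdin~\cite{ABB22} show that this requirement may fail, because the poll radius may shrink so fast that the lower branch of $f$ at $x_*$ is never seen.
They restore it with a \textit{revealing poll step}, taken from~\cite{AuBaKo}, which samples a ball of constant radius, and they ask how evaluations could be saved.
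Their later \textit{covering step}, whose radius $r$ is also constant, yields the following result, where $\B_r(x)$ is the ball of radius $r$ centered at $x$.

\begin{quote}
\textbf{\cite[Theorem~1]{ABB24} (abridged)}
Let $f$ be bounded below, with bounded level sets, and lower semicontinuous on its domain.
Let this domain be partitioned into sets on which $f$ is continuous, each contained in the closure of its interior.
Then every refined point $x_*$ of the covering direct search that lies in the domain minimizes $f$ over the open ball $\B_r(x_*)$.
\end{quote}

This result is asymptotic and gives no bound on the number of evaluations.
The present work studies its finite form.
From now on balls are closed, and a point $x$ with $f(x)<+\infty$ is called an \textit{$(r,\varepsilon)$-local minimizer} if
\[
f(x)\le f(y)+\varepsilon\quad\text{for all } y\in\B_r(x).
\]
No branch lower by more than $\varepsilon$ remains unnoticed within distance $r$ of such a point.
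A finite bound requires a quantitative assumption, since an arbitrarily small branch could otherwise hide between the trial points.

\begin{assumption}\label{hyp}
A point $x_0$ with $f(x_0)<+\infty$ and constants $D>0$, $L>0$ and $\kappa\in(0,1]$ are known such that
\begin{enumerate}
\item[(a)] the level set $\{y:f(y)\le f(x_0)\}$ is contained in $\B_D(x_0)$;
\item[(b)] for all $y$ in this level set and all $h\in(0,D]$, the ball $\B_h(y)$ contains a ball of radius $\kappa h$ on which $f\le f(y)+Lh$.
\end{enumerate}
\end{assumption}

An $L$-Lipschitz function satisfies (b) for every $\kappa$.
Condition (b) also holds when $f$ is $L$-Lipschitz on each set of a partition of its domain, and each point is the vertex of a truncated cone of fixed shape contained in its partition set.
Then $\kappa$ depends only on the aperture of the cone and on the ratio of its height to $D$. It does not depend on the number of branches or on the size of the jumps.
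This is the interior counterpart of the exterior cone property used in~\cite{ViCu}.

Denote
\[
K=\frac{Lr}{\varepsilon}\qquad\text{and}\qquad m=\log_2\frac Dr .
\]
Covering a single ball finely enough takes about $K^n$ points~\cite[Section~4.3]{ABB24}.
A grid on the whole level set takes $K^n2^{nm}$ points, and recentering a covering after each improvement may take $2^m$ coverings or more.
Both costs are exponential in $m$.
Let $N_*$ be the least number of evaluations with which a deterministic method finds an $(r,\varepsilon)$-local minimizer of every function satisfying Assumption~\ref{hyp}.
The main result of this work is that, for all $K\ge1000$ and $m\ge1$,
\begin{equation}\label{eq:main}
c\left(K^n+\frac{K^{n-1}\,m^{(n+1)/2}}{\log^{2n}(Km)}\right)\ \le\ N_*\ \le\ C\left(K^n+K^{n-1}\,m^{(n+1)/2}\right).
\end{equation}
Here and below, $c$ and $C$ are positive constants depending only on $n$ and $\kappa$, whose values may change from line to line.

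The exponent $(n+1)/2$ has the following informal explanation.
There are $m$ scales between $D$ and $r$, so a method can afford to misjudge the slope of $f$ by a fraction $1/m$ at each of them.
A channel which is steeper by this fraction has relative width $1/(Km)$.
It may also deviate from the descent direction by an angle $m^{-1/2}$, since the resulting loss of slope is quadratic in the angle.
Hence it has $(K\sqrt m)^{n-1}$ places to hide at each scale.

The closest earlier algorithms are the trapping methods for smooth functions of Bubeck and Mikulincer~\cite{BuMi} and of Hollender and Zampetakis~\cite{HoZa}, which improve on Vavasis~\cite{Va} and are extended to higher smoothness in~\cite{ZhSuSu}.
Two of their ideas are used below: a shrinking region that no steep descent can leave, and a slope threshold that grows slightly at each reduction.
For Lipschitz functions, the literature concentrates on Goldstein stationarity.
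It has a randomized bound that is dimension-free and linear in $1/r$~\cite{ZhEtAl}, a lower bound of order $\log(1/r)$~\cite{KoSh}, and deterministic lower bounds that are exponential in $n$~\cite{DiYu,Ko}.
That notion is weaker than the present one. It accepts the origin for $x\mapsto-\norm{x}$, which is the very phenomenon behind the error identified in~\cite{ABB22}.
To the best of our knowledge, neither an upper bound polynomial in $m$ nor a lower bound superlinear in $m$ was known for $(r,\varepsilon)$-local minimizers in fixed dimension $n \ge 2$, even for Lipschitz functions.

Section~\ref{sec:lower} proves the lower bound in~\eqref{eq:main} as Theorem~\ref{th:lower}.
Section~\ref{sec:upper} introduces a direct search with a graded revealing poll step and proves the upper bound as Theorem~\ref{th:upper}.
It ends with Theorem~\ref{th:limit}, which recovers the property $f(x_k)\to f(x_*)$ with a vanishing radius.
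The two sections are independent, and so is their notation.

%=====================================================================
\section{A multiscale counterexample for every deterministic method}
\label{sec:lower}
%=====================================================================

The counterexample is built while the method runs.
It starts from a function with a flat bottom, in which channels are dug at many separated scales.
At each scale the channels avoid the earlier trial points, and they make $f$ slightly steeper around every trial point.
This gain is lost only where the method has spent many evaluations at that scale.
A method with too few evaluations thus returns a point at which half of the gains add up.

%---------------------------------------------------------------------
\subsection{Construction of the channels at one scale}
%---------------------------------------------------------------------

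This section constructs the depth of the channels at a single scale.
Consider an integer $H\ge8$ (the maximal depth), a slope $g\in(0,\frac1{36}]$, an angle $\theta\in(0,\frac12]$ and a step length $\ell\in(0,1]$.
Set $R=H/g$ and let $I\ge\log_2(4R/\ell)$ be an integer.
A \textit{marked set} is a finite set $S\subset\R^n$ with marks $\tau_p\in\{0,2,4,\dots\}$, such that distinct points at distance at most $6R$ have distinct marks.

The next proof uses an unpredictable walk in the sense of~\cite{BePePe}, built from blocks as in~\cite{HaMo}. Such walks appear in~\cite{BuMi} for a different lower bound.
The randomness is removed by a potential argument in the style of~\cite{ErSe}.

\begin{lemma}\label{lem:channel}
There is a constant $c_0\in(0,1]$, depending only on $n$, such that the following holds when $H\le c_0\,(\theta/(gI))^{n-1}$.
To each marked set $S$ and each unit vector $e$, one can associate a function $\varphi=\varphi_{S,e}:\R^n\to[0,H]$ such that
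\begin{enumerate}
\item[(a)] $\varphi$ is $1$-Lipschitz;
\item[(b)] $\varphi\le\tau_p+2$ on $\B_2(p)$, for all $p\in S$;
\item[(c)] if $p\in S$, if the marked set $S'$ extends $S$, and if $\tau_q\ge\tau_p+2$ for all $q\in (S'\setminus S)\cap\B_{6R}(p)$, then $\varphi_{S',e}=\varphi_{S,e}$ on $\B_2(p)$;
\item[(d)] for all $x\in\R^n$, there is $w\in\B_1(0)$ such that $\varphi(x+\ell(e+\theta w))\ge\min\{\varphi(x)+g\ell,\,H\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider vectors $\xi_{i,b}\in\B_1(0)$ indexed by $0\le i<I$ and $b\in\N$.
A \textit{state} $\zeta$ consists of a time $t\in\N$ and of values for the vectors $\xi_{i,b}$ with $b2^i<t$.
Given $\zeta$, the other vectors are drawn independently and uniformly in $\B_1(0)$, and the walk starting at $x$ is
\[
X_k=x+\ell\sum_{l=1}^k(e+\theta w_l),\qquad\text{where}\qquad w_l=\frac1I\sum_{i=0}^{I-1}\xi_{i,\lfloor(t+l-1)/2^i\rfloor}.
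\]
Each step has length at most $3\ell/2$ and advances by at least $\ell/2$ along $e$.
The random state $\zeta^+$ at time $t+1$ determines $X_1$. Conditionally on $\zeta^+$, the rest of the walk is the walk starting at $X_1$ in state $\zeta^+$.

Let $\tau\ge0$ and $p\in S$. An index $k\ge0$ is called a \textit{hit} if
\[
\max\{2,\norm{X_k-p}\}\le\tau+g\ell k-\tau_p .
\]
The hits are bounded since $g<\frac12$.
With $\cut(z)=\min\{1,\max\{0,z\}\}$ and $\max\emptyset=0$, define
\begin{align*}
V_p(x,\tau,\zeta)&=\mathbb E\left[\max\left\{\exp\left(\tfrac{\ell k}{8R}\right):k\text{ is a hit}\right\}\right],\\
W_p(x,\tau)&=\cut\left(\min\left\{\tau-\tau_p,\ 2-\tfrac{\norm{x-p}-\tau}{R}\right\}\right).
\end{align*}
Finally set $U=\sum_{p\in S}W_pV_p$ and
\[
\varphi(x)=\sup\left\{\tau\in[0,H]:U(x,\tau,\zeta)\le\tfrac12\text{ for some state }\zeta\right\}.
\]
This is well defined because $U(x,0,\zeta)=0$.

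First, let us prove (a), (b) and (c).
If $0\le\tau'\le\tau-\norm{x-x'}$, then each hit for $(x',\tau')$ is a hit for $(x,\tau)$, and $W_p(x',\tau')\le W_p(x,\tau)$. Hence
\begin{equation}\label{eq:mono}
U(x',\tau',\zeta)\le U(x,\tau,\zeta),
\end{equation}
which gives (a).
If $x\in\B_2(p)$ and $\tau\ge\tau_p+2$, then $k=0$ is a hit and $W_p=1$, so that $U\ge1$. This gives~(b).
If $x\in\B_2(p)$ and $\tau\le\min\{\tau_p+2,H\}$, then each point $q\in S'\setminus S$ in (c) satisfies $\tau\le\tau_q$ or $\norm{x-q}-\tau\ge2R$. Thus $W_q(x,\tau)=0$, which together with (b) gives (c).

Second, let us prepare the proof of (d).
Let $\tau\le H$ and $\zeta$ satisfy $U(x,\tau,\zeta)\le\frac12$.
Set $x^+=X_1$ and $\tau^+=\tau+g\ell\le R/2$, and denote by $U^+$, $V_p^+$ and $W_p^+$ the values at $(x^+,\tau^+,\zeta^+)$.
A hit $k$ for $(x^+,\tau^+)$ is a hit $k+1$ for $(x,\tau)$, so that $\mathbb E[V_p^+]\le\exp(-\frac{\ell}{8R})V_p$. Therefore
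\begin{equation}\label{eq:drift}
\mathbb E[U^+]\le\frac12-\frac{\ell}{32R}+\mathbb E\Big[\sum_{p\in S^+}(W_p^+-W_p)V_p^+\Big],\qquad\text{where } S^+=\{p \in S:W_p^+>W_p\}.
\end{equation}
Fix $\zeta^+$.
Each $p\in S^+$ satisfies $\tau_p<\tau^+$ and $\norm{x^+-p}\le3R$. These points thus have distinct marks, and there are at most $H$ of them.
Since $W_p<1$, each of them is \textit{recent}, meaning that $\tau-\tau_p<1$, or else \textit{distant}, meaning that $\norm{x-p}>R+\tau$.
Since the marks are even, at most one of them is recent, and its weight $W_p$ grows by at most $g\ell$.
The weight of each other point grows by at most $2\ell/R=2g\ell/H$. Hence
\begin{equation}\label{eq:weights}
\sum_{p\in S^+}(W_p^+-W_p)\le3g\ell .
\end{equation}

Third, let us bound $V_p^+$ for $p\in S^+$.
Now $(X_k)$ denotes the walk starting at $x^+$ in state $\zeta^+$. Let $k$ be a hit for $(x^+,\tau^+)$.
Then $\ell k/2\le\norm{X_k-x^+}\le3R+R/2+g\ell k$, so that $\ell k\le8R$. Thus $V_p^+$ is at most three times the probability that a hit exists.

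If $p$ is recent, then $\tau^+-\tau_p\le\frac32$, hence $g\ell k\ge\frac12$ and $\norm{X_k-p}\le4g\ell k$.
If $p$ is distant, then $R-2\ell\le2\ell k$, hence $\ell k\ge R/4$ and $\norm{X_k-p}\le2gR+g\ell k\le9g\ell k$.
In both cases $k\ge1$ and $\norm{X_k-p}\le9g\ell k\le\ell k/4$.
With $d=\norm{x^+-p}$, it follows that $\ell k/4\le d\le2\ell k$. Every hit therefore satisfies
\[
k\ge k_0=\lceil d/(2\ell)\rceil\ge1\qquad\text{and}\qquad\norm{X_k-p}\le36gd .
\]
Let $i$ be the largest integer with $2^{i+1}\le k_0+1$. Then $d/(8\ell)\le2^i\le2R/\ell$, so that $0 \le i<I$.
The first $k_0$ steps contain all the $2^i$ steps that use some vector $\xi=\xi_{i,b}$ not prescribed by $\zeta^+$.
For $k\ge k_0$, one thus has $X_k=Y_k+\varrho\xi$, where $\varrho=\ell\theta2^i/I\ge\theta d/(8I)$ and $(Y_k)$ is the walk obtained by replacing $\xi$ with $0$.
The walk $(Y_k)$ is independent of $\xi$, and a hit requires that
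\[
\varrho\xi\in\bigcup_k\B_{36gd}(p-Y_k).
\]
Since $\norm{Y_k-Y_l}\le3\,|e\cdot(Y_k-Y_l)|$, each section of this union by a hyperplane orthogonal to $e$ has diameter at most $8\times36gd$.
The probability of a hit is then at most $C(gd/\varrho)^{n-1}$, and
\[
V_p^+\le C(gI/\theta)^{n-1}\le Cc_0/H .
\]

By~\eqref{eq:weights}, the last term of~\eqref{eq:drift} is at most $Cc_0\ell/R$. Hence $\mathbb E[U^+]\le\frac12$ if $c_0$ is small enough.
Some realization then has $U^+\le\frac12$, and~\eqref{eq:mono} gives $\varphi(x^+)\ge\min\{\tau+g\ell,H\}$ for it.
Statement (d) follows by letting $\tau$ tend to $\varphi(x)$, using (a) and the compactness of $\B_1(0)$.
\end{proof}

%---------------------------------------------------------------------
\subsection{Construction of the objective function}
%---------------------------------------------------------------------

This section superposes the channels of $J$ scales.
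After a translation and a scaling of $f$, one may assume that $x_0=0$ and $L=4$, so that $\varepsilon=4r/K$.
Let $K\ge1000$ and $m\ge1$, and set
\begin{gather*}
Z=(Km)^{n+1},\qquad J=\left\lfloor\frac{m}{4\log_2Z}\right\rfloor,\qquad \theta=\frac1{\sqrt J},\qquad g=\frac{80}{KJ},\\
\ell=Z^{-2},\qquad I=\lceil\log_2(4Z^3)\rceil,\qquad H=\left\lfloor c_0\left(\frac{\theta}{gI}\right)^{n-1}\right\rfloor,\qquad R=\frac Hg .
\end{gather*}
Until Theorem~\ref{th:lower}, assume that $J\ge4$ and $H\ge8$.
Then $H\le R\le Z$, and Lemma~\ref{lem:channel} applies.
The scales are $b_j=Z^{4(J-j)}r$ for $0\le j\le J$. They satisfy $b_0\le D$ and $b_J=r$.

Consider a finite list of points $p_1,p_2,\dots$ and an index $j\in\{1,\dots,J\}$.
Going through the list in order, declare a point to be a \textit{seed} of scale $j$ if its distance to all earlier seeds of scale $j$ exceeds $b_j$.
Its mark is $0$ if no earlier seed of scale $j$ lies within distance $6Rb_j$. Otherwise it is $2$ plus the largest mark of such a seed.
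Thus every point of the list lies within distance $b_j$ of a seed, and the seeds divided by $b_j$ form a marked set $S_j$.
Denote $\varphi_{j,e}(x)=b_j\,\varphi_{S_j,e}(x/b_j)\in[0,Zb_j]$.

Fix a finite set $\mathcal N$ of unit vectors that comes within distance $1/Z$ of every unit vector.
With $\lambda_j=Z^3b_j$ and $\chi(v)=\cut(2-\norm v)$, define $f_0(x)=4\max\{0,\norm x-D/2\}$ and
\begin{equation}\label{eq:fj}
f_j(x)=\min_{e\in\mathcal N,\ v\in\R^n}\left\{f_{j-1}(x+\lambda_jv)+\frac{\lambda_j}2\norm v^2+\frac{\lambda_j}{Z}\big\lVert v-\norm ve\big\rVert-\chi(v)\,\varphi_{j,e}(x)\right\}.
\end{equation}
The first two terms are those of a Moreau envelope, so that $v$ acts as the negative gradient of $f_{j-1}$.
The third term aligns the channels with $v$.
The factor $\chi$ removes them where $f_{j-1}$ is already steep, which keeps the Lipschitz constant bounded.
The objective function associated with the list is $f_J$.

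The sum of the last two terms in~\eqref{eq:fj} is $(3\lambda_j/Z)$-Lipschitz in $v$.
Hence, if $(e,v)$ is a minimizer at $x$, using $(e,v-a/\lambda_j)$ at $x+a$ gives
\begin{equation}\label{eq:upper}
f_j(x+a)-f_j(x)\le-v\cdot a+\frac{\norm a^2}{2\lambda_j}+\frac{3\norm a}Z-\chi(v)\big(\varphi_{j,e}(x+a)-\varphi_{j,e}(x)\big)\quad\text{for all } a \in \R^n.
\end{equation}

\begin{lemma}\label{lem:fj}
The following statements hold.
\begin{enumerate}
\item[(a)] Each $f_j$ is $4$-Lipschitz, and the minimizers in~\eqref{eq:fj} satisfy $\norm v\le9$ and $\big\lVert v-\norm ve\big\rVert\le10/Z$.
\item[(b)] The function $f_J$ satisfies Assumption~\ref{hyp}.
\item[(c)] If $p$ belongs to the list, then appending points to the list does not change $f_J$ on $\B_r(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (a) is proved by induction over $j$.
If $f_{j-1}$ is $4$-Lipschitz, the expression in~\eqref{eq:fj} is at least $f_{j-1}(x)-4\lambda_j\norm v+\frac{\lambda_j}2\norm v^2-Zb_j$, and it is at most $f_{j-1}(x)$ when $v=0$.
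Thus minimizers exist, they satisfy $\norm v\le9$, and $f_{j-1}-9\lambda_j\le f_j\le f_{j-1}$.
For $v\neq0$, comparing $e$ with the element of $\mathcal N$ closest to $v/\norm v$ gives $\big\lVert v-\norm ve\big\rVert\le9/Z+Z^2b_j/\lambda_j=10/Z$.
It remains to check that $f_j(x+a)\le f_j(x)+4\norm a$ when $\norm a\le\lambda_j$.
If $\norm v\ge2$, then $\chi(v)=0$ and it suffices to use $(e,v)$ at $x+a$. Otherwise the inequality follows from~\eqref{eq:upper}.

Summing over $j$ gives $f_0-D\le f_J\le f_0$.
Hence $f_J(x)\le f_J(0)$ implies $f_0(x)\le D$ and then $\norm x\le D$. This proves (b).

For (c), let us show by induction that $f_j$ is unchanged on $\B_{b_j}(p)$. This is clear for $j=0$.
For $j\ge1$, this ball is contained in $\B_{2b_j}(q)$ for some existing seed $q$.
Every later seed within distance $6Rb_j$ of $q$ has a mark at least $\tau_q+2$. By Lemma~\ref{lem:channel}(c), all the functions $\varphi_{j,e}$ are thus unchanged on $\B_{b_j}(p)$.
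Moreover $v$ may be restricted to $\B_9(0)$ in~\eqref{eq:fj}, so that $f_{j-1}$ is involved only on $\B_{b_j+9\lambda_j}(p)\subset\B_{b_{j-1}}(p)$.
\end{proof}

%---------------------------------------------------------------------
\subsection{Contradiction to the local optimality of the returned point}
%---------------------------------------------------------------------

This section shows that the gains of slope add up at the last point of any short list.

\begin{proposition}\label{prop:steep}
If $N\le JH/8$, then $p$ is not an $(r,\varepsilon)$-local minimizer of the function $f_J$ associated with a list $(p_1,\dots,p_N,p)$.
\end{proposition}

\begin{proof}
Set $\nu_j=1$ if $\B_{b_j}(p)$ contains a seed of scale $j$ with mark at most $H-3$, and $\nu_j=0$ otherwise.

First, let us prove that $\sum_j\nu_j\ge J/2$.
If $\nu_j=0$, then $\B_{b_j}(p)$ contains a seed with mark at least $H-2$.
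A seed with mark $\tau>0$ lies within distance $6Rb_j$ of a seed with mark $\tau-2$.
Following this chain yields $\lceil H/4\rceil+1$ distinct seeds within distance $4HRb_j\le b_{j-1}/2$ of $p$.
At most one of them lies in $\B_{b_j/2}(p)$.
Hence the annulus $\{x:b_j/2<\norm{x-p}\le b_{j-1}/2\}$ contains at least $H/4$ of the points $p_1,\dots,p_N$.
These annuli are disjoint, so that $\nu_j=0$ for at most $4N/H\le J/2$ indices.

Second, say that $f_j$ \textit{descends at rate $\sigma$} at $x$ if $f_j(x+a)\le f_j(x)-\sigma\norm a$ for some $a$ with $\frac12\ell b_j\le\norm a\le\frac32\ell b_j$.
Define $\sigma_0=0$ and
\[
\sigma_j=(1-\theta^2)\,\sigma_{j-1}+\frac{2g}3\nu_j-\frac{18}Z,
\]
and note that $\sigma_j\le2gJ/3\le\frac12$.
Let us prove by induction over $j\ge1$ that $f_j$ descends at rate $\sigma_j$ at every $x\in\B_{b_j}(p)$.

Let $(e,v)$ be a minimizer in~\eqref{eq:fj} at $x$. Then $\norm v\ge\sigma_{j-1}-4/Z$.
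This is trivial for $j=1$.
For $j\ge2$, the function $f_{j-1}$ descends at rate $\sigma_{j-1}$ at $x+\lambda_jv\in\B_{b_{j-1}}(p)$, along a vector $a'$ with $\norm{a'}\le3\lambda_j/(2Z)$.
Comparing $v$ with $v+a'/\lambda_j$ in~\eqref{eq:fj} gives
\[
0\le-\sigma_{j-1}\norm{a'}+\norm v\norm{a'}+\frac{\norm{a'}^2}{2\lambda_j}+\frac{3\norm{a'}}Z,
\]
which proves the claimed bound.

Now let $a=\ell b_j(e+\theta w)$ be given by Lemma~\ref{lem:channel}(d) at $x/b_j$.
One has $e\cdot a\ge\sqrt{1-\theta^2}\,\norm a$, so Lemma~\ref{lem:fj}(a) gives $v\cdot a\ge\big((1-\theta^2)\norm v-10/Z\big)\norm a$.
The difference $\varphi_{j,e}(x+a)-\varphi_{j,e}(x)$ is nonnegative.
If $\nu_j=1$, then $\varphi_{j,e}(x)\le(H-1)b_j$ by Lemma~\ref{lem:channel}(b), and this difference is at least $g\ell b_j\ge\frac{2g}3\norm a$.
By~\eqref{eq:upper}, the function $f_j$ descends at $x$ at rate
\[
(1-\theta^2)\norm v+\frac{2g}3\nu_j\chi(v)-\frac{14}Z .
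\]
This rate is at least $\sigma_j$ when $\norm v\le1$, because $\chi(v)=1$.
It is also at least $\sigma_j$ when $\norm v>1$, because $(1-\theta^2)(1-\sigma_{j-1})\ge\frac38\ge\frac{2g}3$. This completes the induction.

Finally, since $(1-\frac1J)^{J-1}\ge\frac13$, one has $\sigma_J\ge gJ/9-18J/Z\ge gJ/10=8/K$.
Starting from $p$, follow descent steps of $f_J$ until their total length first exceeds $r/2$.
Each step is shorter than $r/2$, so all the points reached lie in $\B_r(p)$.
The total decrease exceeds $4r/K=\varepsilon$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $K\ge1000$ and $m\ge1$.
Consider a deterministic method that returns, after at most $N$ evaluations, an $(r,\varepsilon)$-local minimizer of every $L$-Lipschitz function satisfying Assumption~\ref{hyp}. Then
\[
N\ge c\left(K^n+\frac{K^{n-1}m^{(n+1)/2}}{\log^{2n}(Km)}\right),
\]
where $c>0$ depends only on $n$.
This remains true if each evaluation reveals the germ of $f$ at the trial point, and thus all its generalized derivatives there.
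\end{theorem}

\begin{proof}
First, let us prove that $N+1\ge(K/16)^n$, by the usual argument of a hidden dip.
The point $p$ returned on $f_0$ satisfies $\norm p\le D/2+\varepsilon/4$. Hence $\B_r(p)\cap\B_{D/2-r/8}(0)$ contains a ball of radius $r/4$.
If $N+1<(K/16)^n=(r/(4\varepsilon))^n$, this ball contains a point $z$ at distance more than $\varepsilon$ from $p$ and from all the trial points.
The function $f_0(x)-\max\{0,2\varepsilon-4\norm{x-z}\}$ is $4$-Lipschitz, satisfies Assumption~\ref{hyp} and produces the same run.
Its value at $z$ is at least $2\varepsilon$ below its value at $p$, which is a contradiction.

Second, assume that $J\ge4$, $H\ge8$ and $N\le JH/8$.
Answer the $k$-th trial point $p_k$ with the function associated with the list $(p_1,\dots,p_k)$.
By Lemma~\ref{lem:fj}, this function is admissible and agrees with all the earlier answers.
The method thus stops after at most $N$ evaluations and returns a point $p$.
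Append $p$ to the list. The resulting function produces the same run, which contradicts Proposition~\ref{prop:steep}.
Hence
\[
N>\frac{JH}8\ge c\,\frac{K^{n-1}J^{(n+1)/2}}{I^{n-1}}\ge c\,\frac{K^{n-1}m^{(n+1)/2}}{\log^{2n}(Km)} .
\]

If $J<4$, then $m\le C\log(Km)$.
If $J\ge4$ and $H<8$, then $K^2m\le C\log^3(Km)$, so that $Km\le C$.
In both cases the second term of the statement is at most $CK^n$, and the first part of the proof suffices.
\end{proof}

%=====================================================================
\section{A direct search that matches the counterexample}
\label{sec:upper}
%=====================================================================

The channels of Section~\ref{sec:lower} hide in a narrow cone around the descent direction.
Section~\ref{sec:algo} introduces an algorithm that polls finely only in such a cone.
Section~\ref{sec:stage} shows that no lower branch is missed in this way, and Sections~\ref{sec:complexity} and~\ref{sec:limit} give the finite and the asymptotic consequences.
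Assumption~\ref{hyp} holds throughout.

%---------------------------------------------------------------------
\subsection{An algorithm with a graded revealing poll step}
\label{sec:algo}
%---------------------------------------------------------------------

The parameters are a radius $r\ge0$, a slope $s\in(0,L/2]$ and a positive sequence $(\eta_j)_{j\in\N}$ with $\sum_j\eta_j\le\frac12$ and $\eta_{j+1}\le\frac32\eta_j$.
Denote
\[
\Lambda=\frac Ls,\qquad\rho_j=2^{-j}D,\qquad\delta_j=s\eta_j\rho_j,\qquad\sigma_j=s\Big(1+2\sum_{l\le j}\eta_l\Big),
\]
so that $\delta_{j+1}\le\frac34\delta_j$ and $s\le\sigma_j\le2s\le L$.
For a set $A$, denote $\pi_A(y)=L\max\{0,\dist(y,A)-r\}$.

A pair $(E,x)$ is an \textit{enclosure of order $j$} if $E$ is a compact convex set contained in a ball of radius $\rho_j$, if $x\in E$ and $f(x)\le f(x_0)$, and if
\begin{equation}\label{eq:encl}
f(y)+\sigma_j\norm{y-x}+\pi_E(y)\ge f(x)+\delta_j\qquad\text{for all }y\notin E .
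\end{equation}
The pair $(\B_D(x_0),x_0)$ is an enclosure of order $0$.
Condition~\eqref{eq:encl} adapts the invariant of~\cite{HoZa}, which concerns only the boundary of $E$ and rests on the ordering in Ekeland's principle~\cite{Ek}.
The penalty $\pi_E$ extends it to the whole exterior of $E$, which is what allows $f$ to be discontinuous.

The algorithm works in stages. A stage starts from an enclosure $(E,x)$ of order $j$, and ends with an enclosure of higher order.
Within a stage, the index $j$ is dropped from $\rho$, $\delta$, $\sigma$ and $\eta$, and
\[
\gamma(y)=f(y)+\sigma\norm{y-x}-f(x).
\]
Let $q$ be the least integer with $2^{-q}\le\eta^2$.
The iterations of the stage are indexed by $i=-q,-q+1,\dots$, and their incumbent solutions are denoted by $u_i$, with $u_{-q}=x$.
Their radii and tolerances are
\[
t_i=2^{\min\{i,0\}}\frac\rho2,\qquad\omega_i=2^{-|i|/2}\frac{\delta}{24},\qquad\Gamma_i=\sum_{l=-q}^i\omega_l .
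\]
Thus the radius doubles until it reaches $\rho/2$. The choice of $q$ gives
\begin{equation}\label{eq:tol}
\Gamma_i\le\frac\delta4,\qquad t_i\ge\frac{\eta^2\rho}4,\qquad\omega_i\le\frac{\sigma t_i}4,\qquad\omega_{-q}\ge\frac{\sigma t_{-q}}{24}.
\end{equation}

Iteration $i$ tests the ball $A_i=\B_{t_i}(c_i)$, where $c_i$ is a point of $\frac{t_i}{\sqrt n}\Z^n$ closest to $u_i$, so that $\norm{c_i-u_i}\le t_i/2$.
The local mesh size at $y\in E\setminus A_i$ is
\[
h_i(y)=\frac{\min\{\psi_i(y),\sigma t_i/4\}+\pi_{A_i}(y)}{3L},
\]
where
\begin{equation}\label{eq:psi}
\psi_i(y)=\Gamma_i-\gamma(u_i)+\sigma\big(\norm{y-u_i}+\norm{u_i-x}-\norm{y-x}\big).
\end{equation}
The mesh is thus finest where the half-line from $x$ through $u_i$ leaves $A_i$.
The algorithm maintains $u_i\in E$ and $\gamma(u_i)\le\Gamma_{i-1}$, with $\Gamma_{-q-1}=0$. Hence $\psi_i\ge\omega_i$ and $\omega_i/(3L)\le h_i\le\rho$.
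For $h\in2^\Z$, let $Y_{i,h}=\{y\in E\setminus A_i:h\le h_i(y)<2h\}$.
The set of trial points is the finite set
\[
P_i=E\cap\bigcup_{h\in2^\Z}\left\{z\in\tfrac{\kappa h}{\sqrt n}\Z^n:\dist(z,Y_{i,h})\le h\right\}.
\]

\begin{algorithm}[ht]
\caption{Direct search with a graded revealing poll step}
\label{algo}
\textbf{Initialization.} Set $E=\B_D(x_0)$, $x=x_0$ and $j=0$.

\smallskip
\textbf{Stage of order $j$.} Set $u_{-q}=x$. For $i=-q,-q+1,\dots$, perform the following steps.
\begin{description}
\item[Repetition test.] If $A_i=A_l$ for some $l$ with $0\le l\le i-17$, declare the iteration unsuccessful and go to the enclosure update.
\item[Graded revealing poll step.] Evaluate $f$ on $P_i$. A point $z\in P_i$ is \textit{acceptable} if
\[
f(z)\le f(u_i)-\sigma t_i/4\qquad\text{and}\qquad\gamma(z)\le\Gamma_i .
\]
If such points exist, let $u_{i+1}$ be one with the least objective value and go to iteration $i+1$. Otherwise declare the iteration unsuccessful.
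\item[Enclosure update.] Replace $(E,x)$ by $(E\cap A_i,u_i)$, replace $j$ by the index $j'>j$ such that $\rho_{j'}=t_i$, and start a new stage.
\end{description}
\end{algorithm}

%---------------------------------------------------------------------
\subsection{Analysis of one stage}
\label{sec:stage}
%---------------------------------------------------------------------

This section considers a stage that starts from an enclosure $(E,x)$.
The first lemma shows that the poll reveals any steep descent out of $A_i$, whichever branch it belongs to.

\begin{lemma}\label{lem:reveal}
If $y\in E\setminus A_i$ satisfies $f(y)+\sigma\norm{y-u_i}+\pi_{A_i}(y)<f(u_i)$, then $P_i$ contains an acceptable point $z$ with $f(z)\le f(y)+\pi_{A_i}(y)+\sigma t_i/4$.
\end{lemma}

\begin{proof}
Let $h$ be such that $y\in Y_{i,h}$.
Since $f(y)\le f(x_0)$ and $h\le D$, Assumption~\ref{hyp}(b) gives a point $z\in\frac{\kappa h}{\sqrt n}\Z^n$ with $\norm{z-y}\le h$ and
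\[
f(z)\le f(y)+Lh\le f(y)+\pi_{A_i}(y)+\sigma t_i/4 .
\]
Since $\norm{y-u_i}\ge t_i/2$, it follows that $f(z)\le f(u_i)-\sigma t_i/4$.
By~\eqref{eq:psi}, the hypothesis on $y$ reads $\gamma(y)+\psi_i(y)+\pi_{A_i}(y)<\Gamma_i$. Hence
\[
\gamma(z)+Lh\le\gamma(y)+3Lh\le\gamma(y)+\psi_i(y)+\pi_{A_i}(y)<\Gamma_i .
\]
In particular $\gamma(z)+\pi_E(z)<\delta$, because $\pi_E(z)\le Lh$.
Then~\eqref{eq:encl} shows that $z\in E$. Thus $z$ belongs to $P_i$ and is acceptable.
\end{proof}

\begin{lemma}\label{lem:stage}
The stage ends at an iteration $i\le C$, and $(E\cap A_i,u_i)$ is an enclosure of order $j'$.
\end{lemma}

\begin{proof}
For $i\ge0$, the balls $A_i$ have radius $\rho/2$, and their centers are lattice points within distance $\rho/4$ of $E$.
There are at most $C$ such balls, so the repetition test ends the stage at some $i\le C$ if it has not ended before.

Let us prove that the last iteration $i$ satisfies
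\begin{equation}\label{eq:fail}
f(y)+\sigma\norm{y-u_i}+\pi_{A_i}(y)\ge f(u_i)\qquad\text{for all }y\in E\setminus A_i .
\end{equation}
If the poll found no acceptable point, this follows from Lemma~\ref{lem:reveal}.
Otherwise $A_i=A_l$ with $0\le l\le i-17$.
If $y$ satisfies the hypothesis of Lemma~\ref{lem:reveal} at iteration $l$, then $f(y)+\pi_{A_l}(y)\ge f(u_{l+1})-\sigma\rho/8$ by the choice of $u_{l+1}$.
If it does not, then $f(y)+\pi_{A_l}(y)\ge f(u_l)-2\sigma\rho$.
In both cases $f(y)+\pi_{A_i}(y)\ge f(u_{l+1})-2\sigma\rho$.
The right-hand side is at least $f(u_i)$, since each of the iterations $l+1,\dots,i-1$ decreases $f$ by at least $\sigma\rho/8$. This proves~\eqref{eq:fail}.

Now let $y\notin E\cap A_i$ and denote $F=f(y)+\sigma_{j'}\norm{y-u_i}+\pi_{E\cap A_i}(y)$.
If $y\notin E$, then~\eqref{eq:encl} and the triangle inequality give $F\ge f(u_i)+\delta-\gamma(u_i)\ge f(u_i)+\frac34\delta\ge f(u_i)+\delta_{j'}$.
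If $y\in E\setminus A_i$, then~\eqref{eq:fail} gives $F\ge f(u_i)+(\sigma_{j'}-\sigma)\,t_i/2\ge f(u_i)+\delta_{j'}$.
\end{proof}

The finest mesh size at radius $\rho/2$ is of order $\eta\rho/\Lambda$, so a uniform mesh on the sphere would cost $(\Lambda/\eta)^{n-1}$ evaluations.
The next lemma shows that the grading replaces $\eta$ by $\sqrt\eta$.

\begin{lemma}\label{lem:cost}
If $r\le C_0\eta^2\rho$, then the number of evaluations in the stage is at most
\[
C\left(\Lambda^{n-1}\eta^{-(n-1)/2}+\Lambda^n\,\frac r\rho\,\eta^{-(n+2)/2}\right),
\]
where $C$ may also depend on $C_0$.
\end{lemma}

\begin{proof}
Fix $i$ and $h$ with $Y_{i,h}\neq\emptyset$. Write $t=t_i$ and $u=u_i$, and let $Y'=Y_{i,h}+\B_{2h}(0)$.
The value $h$ contributes at most $C\vol(Y')/h^n$ points to $P_i$.
One has $r\le Ct$ by~\eqref{eq:tol}. Since $\pi_{A_i}<6Lh$ on $Y_{i,h}$, one also has
\begin{equation}\label{eq:shell}
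Y'\subset\{z:t-2h\le\norm{z-c_i}\le t+r+8h\}.
\end{equation}
There are at most $|i|+5$ values $h\in(t/8,\rho]$, and each of them contributes at most $C$ points. Assume from now on that $h\le t/8$.

First, let us prove that the directions $(z-u)/\norm{z-u}$ with $z\in Y'$ all lie within distance $C\sqrt{\Lambda h/t}$ of one unit vector.
Set $\beta=6Lh/\sigma\le6\Lambda h$. The claim is trivial if $\beta\ge t/24$.
Otherwise every $y\in Y_{i,h}$ satisfies $\omega_i\le\psi_i(y)<\sigma\beta$, and~\eqref{eq:tol} shows that $i>-q$.
The previous iteration was then successful, so that $f(x)-f(u)\ge\sigma t/8$.
Since $\psi_i(y)\ge-\gamma(u)=f(x)-f(u)-\sigma\norm{u-x}$, it follows that $\norm{u-x}\ge t/12$.
Denote $a=u-x$ and $b=y-u$, and recall that $\norm b\ge t/2$. Then~\eqref{eq:psi} gives
\[
\beta\ge\norm a+\norm b-\norm{a+b}
\ge\frac{\norm a\norm b}{2(\norm a+\norm b)}\left\lVert\frac a{\norm a}-\frac b{\norm b}\right\rVert^2
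\ge\frac t{48}\left\lVert\frac a{\norm a}-\frac b{\norm b}\right\rVert^2 .
\]
Replacing $y$ by a point of $\B_{2h}(y)$ changes $b/\norm b$ by at most $8h/t$, which proves the claim.

Second, since $\norm{u-c_i}\le t/2$ and $t-2h\ge3t/4$, each half-line starting at $u$ meets the shell in~\eqref{eq:shell} along a segment of length at most $C(r+h)$, located within distance $Ct$ of $u$.
In polar coordinates centered at $u$, one obtains $\vol(Y')\le C(r+h)(\Lambda th)^{(n-1)/2}$.
The value $h$ thus contributes at most $C(1+r/h)(\Lambda t/h)^{(n-1)/2}$ points.

Finally, $h>\omega_i/(6L)=2^{-|i|/2}\eta\rho/(144\Lambda)$.
Summing over $h$, and using $n\ge2$ and $i\le C$, gives
\[
\#P_i\le C(1+|i|)+C\Lambda^{n-1}\eta^{-(n-1)/2}\,2^{-|i|/4}\left(1+\frac{\Lambda r}{\eta\rho}\,2^{|i|/2}\right).
\]
The result follows by summing over $-q\le i\le C$, since $q^2$ and $2^{q/4}$ are at most $C\eta^{-1/2}$.
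\end{proof}

%---------------------------------------------------------------------
\subsection{Evaluation complexity of Algorithm~\ref{algo}}
\label{sec:complexity}
%---------------------------------------------------------------------

This section proves the upper bound in~\eqref{eq:main}.
Given $r>0$ and $\varepsilon>0$, set $M=\lceil m\rceil$ and
\begin{equation}\label{eq:param}
s=\frac{\varepsilon}{7r},\qquad\eta_j=c_1\left(\frac{\mathbf 1_{j\le M}}{M+1}+2^{-|M-j|/(n+1)}\right),
\end{equation}
where $c_1>0$ depends only on $n$ and ensures that $\sum_j\eta_j\le\frac12$.
Algorithm~\ref{algo} is stopped at the first enclosure $(E,x)$ of order at least $M$.
A single covering step follows. It evaluates $f$ on $E\cap\frac{\kappa h}{\sqrt n}\Z^n$ with $h=r/\Lambda$, and returns the best point $\hat x$ among these points and $x$.

\begin{theorem}\label{th:upper}
Let $K\ge1$ and $m\ge1$.
Under Assumption~\ref{hyp}, the point $\hat x$ is an $(r,\varepsilon)$-local minimizer with $f(\hat x)\le f(x_0)$, and it is obtained with at most
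\[
C\left(K^n+K^{n-1}m^{(n+1)/2}\right)
\]
evaluations, where $C$ depends only on $n$ and $\kappa$.
\end{theorem}

\begin{proof}
The parameters~\eqref{eq:param} are admissible, with $\Lambda=7K$.
By Lemma~\ref{lem:stage}, the final pair $(E,x)$ is an enclosure, and $E$ lies in a ball of radius $r$.
Hence~\eqref{eq:encl} gives
\begin{equation}\label{eq:near}
f(y)\ge f(x)-6sr\ge f(\hat x)-6sr\qquad\text{whenever } 0<\dist(y,E)\le r .
\end{equation}
This covers all $y\in\B_r(\hat x)\setminus E$.
Let $y\in E$ with $f(y)\le f(x_0)$.
Assumption~\ref{hyp}(b) gives $z\in\frac{\kappa h}{\sqrt n}\Z^n$ with $\norm{z-y}\le h\le r$ and $f(z)\le f(y)+sr$.
Either $z\in E$ and $f(z)\ge f(\hat x)$, or~\eqref{eq:near} applies to $z$.
In both cases $f(y)\ge f(\hat x)-7sr=f(\hat x)-\varepsilon$.
Thus $\hat x$ is an $(r,\varepsilon)$-local minimizer.

The covering step costs at most $CK^n$ evaluations, and there is at most one stage of each order $j<M$.
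For such an order, $r/\rho_j\le2^{1-(M-j)}\le2\eta_j^2/c_1^2$, so that Lemma~\ref{lem:cost} applies.
Using the first term of $\eta_j$ in the first part of its bound, and the second term in the second part, this stage costs at most
\[
C\left(K^{n-1}M^{(n-1)/2}+K^n\,2^{-(M-j)n/(2n+2)}\right).
\]
Summing over $j<M$ completes the proof.
\end{proof}

%---------------------------------------------------------------------
\subsection{Algorithm~\ref{algo} reveals the lower branch with a vanishing radius}
\label{sec:limit}
%---------------------------------------------------------------------

This section returns to the counterexample of~\cite{ABB22}, whose limit point has two defects. Its value is less than the limit of the incumbent values, and $f$ decreases steeply along a half-line starting there.
The remedies in~\cite{ABB22,ABB24} keep sampling at a fixed distance forever.
The next theorem removes both defects, the second one up to a prescribed tolerance, with trial points that all converge to the limit.

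\begin{theorem}\label{th:limit}
Under Assumption~\ref{hyp}, run Algorithm~\ref{algo} without stopping, with $r=0$, any $s\in(0,L/2]$ and $\eta_j=1/\big(5(j+2)\log^2(j+2)\big)$.
Then the whole sequence $(x_k)_k$ of incumbent solutions converges to a point $x_*$.
For all $j\ge2$, all the trial points after the first $C\Lambda^{n-1}j^{(n+1)/2}\log^{n-1}j$ lie within distance $2^{1-j}D$ of $x_*$.
If $f$ is lower semicontinuous at $x_*$, then
\begin{enumerate}
\item $\lim_kf(x_k)=f(x_*)$;
\item $\displaystyle\limsup_{\alpha\searrow0}\frac{f(x_*+\alpha d)-f(x_*)}{\alpha}\ge-2s$ for all unit vectors $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sets $E$ are compact and nested, and their diameters tend to $0$. They thus intersect in a single point $x_*$.
The trial points and the incumbent solutions of a stage lie in its set $E$, so the first claims follow by summing Lemma~\ref{lem:cost} over the orders less than $j$.

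The values $f(x_k)$ are nonincreasing, and their limit $f_*$ satisfies $f(x_*)\le f_*\le f(x_0)$ by lower semicontinuity.
For $h\in(0,D]$, Assumption~\ref{hyp}(b) gives a point $z\neq x_*$ in $\B_h(x_*)$ with $f(z)\le f(x_*)+Lh$.
This point is eventually outside $E$. Passing to the limit in~\eqref{eq:encl} yields $f_*\le f(z)+2sh+Lh$.
Letting $h$ tend to $0$ proves the first statement.

Let $(E,x)$ be one of the enclosures, with order $j$.
A stage of order $l\ge j$ that moves the incumbent solution from $x'$ to $x''$ satisfies $f(x'')+\sigma_j\norm{x''-x'}\le f(x')+\delta_l/4$.
Here $\delta_{l+1}\le\delta_l/2$, so summing these inequalities gives
\[
f(x_*)+\sigma_j\norm{x_*-x}\le f(x)+\delta_j/2 .
\]
Choose $\alpha\in(0,3\rho_j]$ such that $y=x_*+\alpha d$ lies outside $E$ and $\pi_E(y)\le\delta_j/2$.
Then~\eqref{eq:encl} gives
\[
f(y)\ge f(x)+\delta_j/2-\sigma_j\norm{y-x}\ge f(x_*)-2s\alpha .
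\]
Since $j$ can be taken arbitrarily large, this proves the second statement.
\end{proof}

%=====================================================================
\section{Discussion}
%=====================================================================

This work quantifies how far the cost of revealing can be reduced.
When $m^{(n+1)/2}\le K$, finding an $(r,\varepsilon)$-local minimizer costs no more, up to a constant, than covering one ball.
When $K$ is fixed and $r$ tends to $0$, the cost is $m^{(n+1)/2+o(1)}$, so that no deterministic method reduces the radius at a linear rate in the worst case.
The lower bound uses only Lipschitz functions, whereas the upper bound allows jumps and hidden constraints.
Under a cone condition, discontinuities therefore add nothing to the complexity, up to a constant and the logarithmic factor in~\eqref{eq:main}.

Several questions remain open.
The factor $\log^{2n}(Km)$ between the two bounds has not been removed.
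Algorithm~\ref{algo} requires $L$, $\kappa$ and $D$, and its constants grow quickly with $n$, so a practical variant would have to estimate the former and thin out the meshes.
Finally, the counterexample adapts to the trial points and says nothing about randomized methods.
It would be interesting to know whether a random revealing step can lower the exponent $(n+1)/2$.

\begin{thebibliography}{99}
\small

\bibitem{AuBaKo} C.~Audet, A.~Batailly and S.~Kojtych. Escaping unknown discontinuous regions in blackbox optimization. \textit{SIAM Journal on Optimization}, 32, 2022.

\bibitem{ABB22} C.~Audet, P.-Y.~Bouchet and L.~Bourdin. Erratum, counterexample and an additional revealing poll step for a result of ``Analysis of direct searches for discontinuous functions''. arXiv:2211.09947, 2022.

\bibitem{ABB24} C.~Audet, P.-Y.~Bouchet and L.~Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.

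\bibitem{AuHa} C.~Audet and W.~Hare. \textit{Derivative-Free and Blackbox Optimization}. Springer, 2017.

\bibitem{BePePe} I.~Benjamini, R.~Pemantle and Y.~Peres. Unpredictable paths and percolation. \textit{Annals of Probability}, 26, 1998.

\bibitem{BuMi} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.

\bibitem{CoScVi} A.~R.~Conn, K.~Scheinberg and L.~N.~Vicente. \textit{Introduction to Derivative-Free Optimization}. SIAM, 2009.

\bibitem{DiYu} Y.~Ding and Y.-X.~Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.

\bibitem{Ek} I.~Ekeland. On the variational principle. \textit{Journal of Mathematical Analysis and Applications}, 47, 1974.

\bibitem{ErSe} P.~Erd\H{o}s and J.~L.~Selfridge. On a combinatorial game. \textit{Journal of Combinatorial Theory, Series A}, 14, 1973.

\bibitem{HaMo} O.~H\"aggstr\"om and E.~Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. \textit{Annals of Probability}, 26, 1998.

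\bibitem{HoZa} A.~Hollender and M.~Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157, 2023.

\bibitem{Ko} G.~Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

\bibitem{KoSh} G.~Kornowski and O.~Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346, 2022.

\bibitem{Va} S.~A.~Vavasis. Black-box complexity of local minimization. \textit{SIAM Journal on Optimization}, 3, 1993.

\bibitem{ViCu} L.~N.~Vicente and A.~L.~Cust\'odio. Analysis of direct searches for discontinuous functions. \textit{Mathematical Programming}, 133:299--325, 2012.

\bibitem{ZhEtAl} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \textit{International Conference on Machine Learning}, 2020.

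\bibitem{ZhSuSu} H.~Zhou, M.~Sugiyama and T.~Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

\end{thebibliography}

\end{document}
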